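# A Calculus Proof of the $d$-dimensional Generalized Neyman–Pearson Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learn-to-defer system either labels an input or passes it to a human expert. Charusaie and Samadi characterized the best such system under finitely many expectation constraints through a $d$-dimensional generalized Neyman–Pearson lemma ($d$-GNP). Their proof, like the textbook proof for two actions, uses weak compactness to find an optimal predictor and separation of convex sets to find its multipliers. We prove the full theorem with neither tool. Setting a gradient to zero gives a softmax predictor that meets the constraints exactly. As the temperature tends to zero, a subsequence of these predictors converges at every input, and its limit is optimal. The proof uses only calculus, the Bolzano–Weierstrass theorem and dominated convergence. It also gives a tie-breaking formula for any number of constraints.

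## 1 Introduction

When a wrong prediction is costly, a classifier is often paired with a human expert who takes over some of its inputs. Learn-to-defer (L2D) studies how to divide the work between the two [11, 12]. Accuracy is rarely the only concern: the expert's time is limited, and the final decisions may have to satisfy fairness requirements.

Charusaie and Samadi [2] write these problems as one linear program over randomized predictors. Their main theorem, $d$-GNP [2, Theorem 4.1], says that an optimal predictor subtracts a fixed linear combination of the constraint scores from the objective score, and then chooses an action with the largest result.

It is easy to check that such a rule is optimal if it meets the constraints. The difficulty is to show that one exists. One has to find the multipliers, and also a way of randomizing between tied actions that meets all the constraints at once. The usual proof starts from an arbitrary maximizing sequence of predictors. Such a sequence may have no almost everywhere convergent subsequence, so the proof passes to a weak topology. A separate geometric argument then produces the multipliers.

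We use a sequence of softmax predictors instead. They come with multipliers attached, and their log-odds are linear in a parameter from $\mathbb R^{m+1}$, where $m$ is the number of constraints. For this reason, Bolzano–Weierstrass is enough to make a subsequence converge everywhere. The multipliers and the randomization then come from the same limit.

Our contributions are as follows:

- In Section 4 and Appendix A, we give a self-contained proof of $d$-GNP. The input space and its distribution are arbitrary, the scores need only be integrable, and ties may have positive probability.
- We read off from this proof the form of an optimal tie-breaking rule for any $m$. In [2], such a rule is given for $m=1$.
- We show that restricting one minimization to an orthant proves the version with inequality constraints and non-negative multipliers.

The main proof does not use the last two items.

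## 2 Related Works

For two actions and several constraints, sufficiency of the threshold form is due to Neyman and Pearson [15]. Dantzig and Wald [6] settled existence and necessity; see [10, Theorem 3.6.1] for the textbook version. The proof in [2, Appendix H] extends this approach to $d$ actions. Tabri [17] recently proved the classical one-constraint lemma by partial matching.

The closest work is that of Chzhen, Hebiri and Taturyan [3]. Their Lemma 2.1 is the inequality version of $d$-GNP. Its proof, the shortest earlier one we know, cites the Banach–Alaoglu theorem and a Lagrange duality theorem. For algorithmic purposes, they then minimize a log-sum-exp dual at a fixed temperature and show that the resulting softmax rule is feasible and nearly optimal [3, Lemmas 3.1–3.3]. Zhang et al. [18] use the same relaxation for fair classification. Our Step (i) is this construction for equality constraints. Log-sum-exp smoothing is older [14]. It gives a calculus proof of Gordan's theorem [1, Section 2.2], and its zero-temperature limit for finite linear programs is studied in [4].

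Our subsequence lemma is also known. It is the sequential compactness of the astral space of Dudík, Schapire and Telgarsky [7], who also describe the limits. We include its short proof. Related limits occur in closures of exponential families [5], and lexicographic maximization was used to study ranges of integrals by Olech [16]. Classical results on such ranges are in [8, 9]. Narasimhan et al. [13, Proposition 10] give another finite description of constrained optimal classifiers, as mixtures of deterministic ones.

What we add is the use of the subsequence lemma to take a pointwise limit of the softmax rules, which turns the relaxation into a proof of the exact theorem. We have not seen this argument elsewhere.

## 3 Problem Setting

Let $X$ be a random input in a measurable space $\mathcal X$, and let $\Delta_d$ be the set of probability vectors in $\mathbb R^d$. A *predictor* is a measurable map $f:\mathcal X\to\Delta_d$. Its coordinate $f_j(x)$ is the probability of taking action $j$ on input $x$. In L2D, the actions are the $d-1$ labels and deferral.

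**Objective and constraints.** We are given measurable *embedding functions* $\psi_0,\dots,\psi_m:\mathcal X\to\mathbb R^d$, and we set
$$J_i(f)=\mathbb E\langle f(X),\psi_i(X)\rangle,\qquad J(f)=(J_1(f),\dots,J_m(f)).$$
The coordinates $\psi_{i,j}(X)$ are assumed integrable. This is implicit in [2], since it says exactly that the $J_i$ are finite for all predictors. Given tolerances $\delta\in\mathbb R^m$, the multi-objective L2D problem is
$$\max_f J_0(f)\quad\text{s.t.}\quad J(f)\le\delta, \tag{1}$$
where vector inequalities are read coordinatewise. Its version with tight constraints is
$$\max_f J_0(f)\quad\text{s.t.}\quad J(f)=\delta. \tag{2}$$
We write $\mathcal F=\{J(f): f\text{ a predictor}\}\subseteq\mathbb R^m$, and $|\cdot|$ for the Euclidean norm.

**Scores.** For $k\in\mathbb R^m$, let $\ell_k=\psi_0-\sum_{i=1}^m k_i\psi_i$, with coordinates $\ell_{k,j}$. Omitting the argument $X$, we have for every predictor $f$
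$$\mathbb E\langle f,\ell_k\rangle=J_0(f)-\langle k,J(f)\rangle. \tag{3}$$

## 4 $d$-GNP as a Limit of Softmax Predictors

Following [2], let $\mathcal T_d$ be the set of maps $\tau:\mathbb R^d\times\mathcal X\to\Delta_d$ such that $\tau(y,x)$ is supported on the largest coordinates of $y$. The second argument lets the tie-breaking depend on the input.

**Theorem 4.1 ($d$-GNP [2]).** *Let $\delta$ be an interior point of $\mathcal F$. There are $k\in\mathbb R^m$ and $\tau\in\mathcal T_d$ such that*
$$f^*(x)=\tau\big(\ell_k(x),x\big) \tag{4}$$
*is a predictor and the following hold.*

*(a) The predictor $f^*$ solves (2).*

*(b) If $k\ge0$, then $f^*$ also solves (1).*

*(c) Every solution of (2) has the form (4) almost everywhere, with the same $k$ and some $\tau\in\mathcal T_d$. In particular, so does every solution of (1) whose constraints are all tight.*

The proof is in Appendix A. It uses the softmax map $\sigma:\mathbb R^d\to\Delta_d$, given by $\sigma_j(y)=e^{y_j}/\sum_l e^{y_l}$. For each $n$ we find $k^{(n)}$ such that $\sigma(n\ell_{k^{(n)}})$ meets the constraints, and we let $n\to\infty$ along a subsequence.

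**Comparison with earlier proofs.** The table shows how each argument handles the two existence questions.

| Proof | Optimal predictor | Multipliers |
|---|---|---|
| [2, Appendix H] | Weak compactness of the set of predictors, deduced from the weak compactness theorem for tests | Compactness and convexity of the range, two geometric cases, and a supporting hyperplane |
| [3, Lemma 2.1], for (1) | Banach–Alaoglu theorem | Lagrange duality theorem |
| Appendix A | Pointwise limit of $\sigma(n\ell_{k^{(n)}})$ | Limit of $k^{(n)}$ |

The case distinction in [2] can be avoided by taking a supergradient of the optimal value as a function of $\delta$. Like the proof in [3], the resulting argument is brief because it cites weak compactness and a form of separation, and these two results carry the existence claims. Appendix A proves both claims directly. It uses no topology on a function space, no separation or minimax theorem, and not even the convexity of $\mathcal F$.

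**Example 1 (L2D with an Expert Intervention Budget).** In [2, Appendix E], the expert is always right, the binary label is a fair coin independent of $X$, and the deferral budget is $\delta\in(0,1)$. Thus $\psi_0=(\frac12,\frac12,1)$ and $\psi_1=(0,0,1)$. At the optimal multiplier $k=\frac12$ all three actions tie, so $k$ alone does not determine a solution. This is the objection raised in [2] against proofs by duality. Our construction gives
$$k^{(n)}=\frac12+\frac1n\log\frac{1-\delta}{2\delta},\qquad \sigma(n\ell_{k^{(n)}})=\Big(\frac{1-\delta}2,\frac{1-\delta}2,\delta\Big).$$
The correct randomization is encoded in the way $k^{(n)}$ approaches $k$, and the limit of the predictors retains it.

The same happens in general. Let $b_j(x)=(\psi_{1,j}(x),\dots,\psi_{m,j}(x))$ be the vector of constraint scores of action $j$.

**Theorem 4.2 ($d$-GNP with explicit tie-breaking).** *In Theorem 4.1, $f^*$ can be chosen as follows. There are $0\le r\le m$ and vectors $u_1,\dots,u_r,q\in\mathbb R^m$, none depending on $x$, such that with*
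$$S_0(x)=\operatorname*{argmax}_{j}\ell_{k,j}(x),\qquad S_t(x)=\operatorname*{argmax}_{j\in S_{t-1}(x)}\langle u_t,b_j(x)\rangle\quad(1\le t\le r),$$
*the probability $f^*_j(x)$ is proportional to $e^{\langle q,b_j(x)\rangle}$ for $j\in S_r(x)$ and is zero otherwise.*

Theorem 4.1 does not solve (1) when a multiplier is negative. The same proof covers this case and recovers the characterization in [3, Lemma 2.1], with the support condition there read as an inclusion.

**Proposition 4.3 (Inequality constraints).** *Suppose that some predictor satisfies every constraint of (1) strictly, as happens when $\delta$ is interior to $\mathcal F$. Then (1) has a solution. Moreover, there is $k\ge0$ such that a feasible predictor $f$ solves (1) if and only if it has the form (4) almost everywhere and $\langle k,J(f)-\delta\rangle=0$.*

These two results are proved in Appendices B and C.

## 5 Conclusion

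Although $d$-GNP concerns an optimization over functions, its proof needs compactness only in finite dimensions. A stationary point of a smooth function gives a feasible softmax predictor, and a pointwise limit of such predictors is optimal. The limit also shows that finitely many parameters describe an optimal treatment of ties. We have not studied how to estimate these parameters from data.

## Appendix A: Proof of Theorem 4.1

We need one lemma.

**Lemma A.1 (see [7]).** *Every sequence $(\theta_n)$ in a finite-dimensional Euclidean space $V$ has a subsequence along which $\langle\theta_n,v\rangle$ converges in $[-\infty,\infty]$ for all $v\in V$ simultaneously.*

*Proof.* We use induction on $\dim V$. If the sequence is bounded, as it is when $\dim V=0$, take a convergent subsequence. Otherwise, pass to a subsequence with $|\theta_n|\to\infty$ and $\theta_n/|\theta_n|\to u$. If $\langle u,v\rangle\ne0$, then $\langle\theta_n,v\rangle\to\pm\infty$, with the sign of $\langle u,v\rangle$. If $v\in u^\perp$, then $\langle\theta_n,v\rangle$ is unchanged when $\theta_n$ is projected orthogonally onto $u^\perp$. Apply the induction hypothesis to the projected sequence. ∎

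**Proof of Theorem 4.1.** We may assume $\delta=0$. Indeed, subtracting $\delta_i$ from every coordinate of $\psi_i$ lowers $J_i$ by $\delta_i$ and does not change which coordinates of $\ell_k(x)$ are largest. We then (i) find feasible softmax predictors, (ii) pass to a limit, and (iii) compare the limit with other predictors.

**Step (i).** For $n\ge1$ and $k\in\mathbb R^m$, let
$$G_n(k)=\mathbb E\Big[\frac1n\log\sum_{j=1}^d e^{n\ell_{k,j}}\Big].$$
The integrand lies between $\max_j\ell_{k,j}$ and $\max_j\ell_{k,j}+\log d$, so it is integrable. Its derivative in $k_i$ is $-\langle\sigma(n\ell_k),\psi_i\rangle$, which is continuous in $k$ and dominated by $\max_j|\psi_{i,j}|$. Hence $G_n$ is continuously differentiable, with
$$\nabla G_n(k)=-J\big(\sigma(n\ell_k)\big). \tag{5}$$

Put $A=\mathbb E\max_j|\psi_{0,j}|$, and choose $\rho>0$ such that $\mathcal F$ contains the closed ball of radius $\rho$ about $0$. Given $k\ne0$, take a predictor $f$ with $J(f)=-\rho k/|k|$. By (3) and the bounds on the integrand,
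$$G_n(k)\ge\mathbb E\langle f,\ell_k\rangle\ge\rho|k|-A,\qquad G_n(0)\le A+\log d. \tag{6}$$
So $G_n$ has a global minimizer $k^{(n)}$, and $|k^{(n)}|\le(2A+\log d)/\rho$. By (5), the predictor $f^{(n)}=\sigma(n\ell_{k^{(n)}})$ satisfies $J(f^{(n)})=0$.

**Step (ii).** In $\mathbb R^{m+1}$, let $\theta_n=n(1,-k^{(n)})$ and $v_j(x)=(\psi_{0,j}(x),\dots,\psi_{m,j}(x))$. Then
$$\frac1{f^{(n)}_j(x)}=\sum_{l=1}^d e^{\,n(\ell_{k^{(n)},l}(x)-\ell_{k^{(n)},j}(x))}=\sum_{l=1}^d e^{\langle\theta_n,\,v_l(x)-v_j(x)\rangle}. \tag{7}$$
Pass to a subsequence along which $k^{(n)}$ converges to some $k$ and $(\theta_n)$ is as in Lemma A.1. This subsequence does not depend on $x$. Every term in (7) converges in $[0,\infty]$, and the term $l=j$ equals $1$. Thus $f^{(n)}(x)$ converges for every $x$. The limit $f^*$ is measurable with values in $\Delta_d$, and dominated convergence gives $J(f^*)=0$.

If $\ell_{k,j}(x)<\ell_{k,l}(x)$ for some $l$, then the $l$-th term in (7) tends to infinity, so $f^*_j(x)=0$. Thus $f^*(x)$ is supported on the largest coordinates of $\ell_k(x)$.

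This support property gives the form (4). Indeed, for any predictor $f$, define $\tau(y,x)=f(x)$ if $f(x)$ is supported on the largest coordinates of $y$, and otherwise let $\tau(y,x)$ be the point mass at the first largest coordinate. Then $\tau\in\mathcal T_d$, and $f(x)=\tau(\ell_k(x),x)$ wherever $f$ has the support property.

**Step (iii).** This is the classical Neyman–Pearson comparison. Let $M=\max_j\ell_{k,j}$. Since $\langle f^*,\ell_k\rangle=M$ and $\langle k,J(f^*)\rangle=0$, identity (3) gives $J_0(f^*)=\mathbb E M$. Applying (3) to any other predictor $f$, we obtain
$$J_0(f^*)-J_0(f)=\mathbb E\Big[\sum_{j=1}^d f_j\,(M-\ell_{k,j})\Big]-\langle k,J(f)\rangle. \tag{8}$$
Every summand in the expectation is non-negative. The right side is therefore non-negative when $J(f)=0$, which proves (a). It is also non-negative when $J(f)\le0$ and $k\ge0$, which proves (b).

If $f$ solves (2), then the expectation in (8) is zero. So $f(x)$ is supported on the largest coordinates of $\ell_k(x)$ for almost every $x$, and $f$ has the form (4) almost everywhere. A solution of (1) with tight constraints also solves (2). This proves (c). ∎

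## Appendix B: Proof of Theorem 4.2

The stated rule does not change when $\delta$ is subtracted from every $b_j$, so we keep the normalization and the subsequence of Appendix A.

Run the proof of Lemma A.1 on $w_n=n(k-k^{(n)})\in\mathbb R^m$. It selects orthonormal directions $u_1,\dots,u_r$, with $0\le r\le m$, and stops at a projected subsequence that converges to some $q$. Along this subsequence, $\langle w_n,v\rangle\to\langle q,v\rangle$ if $v$ is orthogonal to all the $u_t$. For any other $v$, the limit is infinite and has the sign of the first non-zero $\langle u_t,v\rangle$.

Fix $x$, omit it from the notation, and take $j\in S_r$. Step (ii) gives $f^*_l=0$ for $l\notin S_0$. For $l\in S_0$, we have $\ell_{k,l}=\ell_{k,j}$ and $n\ell_{k^{(n)},l}=n\ell_{k,l}+\langle w_n,b_l\rangle$. Hence
$$f^{(n)}_l=f^{(n)}_j\,e^{\langle w_n,\,b_l-b_j\rangle}.$$
If $l\in S_{t-1}\setminus S_t$, then $b_l-b_j$ is orthogonal to $u_1,\dots,u_{t-1}$ and has negative inner product with $u_t$. The exponent tends to $-\infty$, so $f^*_l=0$. If $l\in S_r$, then $b_l-b_j$ is orthogonal to all the $u_t$, so $f^*_l=f^*_j\,e^{\langle q,b_l-b_j\rangle}$. Since the coordinates of $f^*$ sum to one, this is the stated rule. ∎

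## Appendix C: Proof of Proposition 4.3

Again let $\delta=0$. Choose a predictor $g$ and $\rho>0$ with $J_i(g)\le-\rho$ for $1\le i\le m$. For $k\ge0$ we have $-\langle k,J(g)\rangle\ge\rho|k|$, so (6) holds on the orthant $k\ge0$, with $g$ in place of $f$. Thus $G_n$ has a minimizer $k^{(n)}$ on this orthant, with the same bound on $|k^{(n)}|$ as before.

At this minimizer, $\partial_iG_n\ge0$, with equality if $k^{(n)}_i>0$. By (5), the predictor $f^{(n)}=\sigma(n\ell_{k^{(n)}})$ satisfies
$$J(f^{(n)})\le0,\qquad\langle k^{(n)},J(f^{(n)})\rangle=0.$$
The limit in Step (ii) now gives $k\ge0$ and a predictor $f^*$ of the form (4), with $J(f^*)\le0$ and $\langle k,J(f^*)\rangle=0$. So (8) still holds. For every feasible $f$, both the expectation in (8) and $-\langle k,J(f)\rangle$ are non-negative. Hence $f^*$ solves (1), and a feasible $f$ solves (1) exactly when both terms vanish. These are the two stated conditions. ∎
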